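# Vertex misalignment and the identifiability of Euclidean mirrors in network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling the vertices of a network time series can hide a changepoint from standard statistics. We ask whether it can remove the changepoint from the distribution of the data altogether. For latent position process networks on a given state space, the shuffled distributions determine every process up to rotation if and only if that space has finitely many orthogonal symmetries. This always holds in dimensions one and two. In dimension three, we construct a Markov model whose changepoint is consistently recovered from aligned networks, but whose shuffled distribution does not depend on the changepoint for any number of vertices. A variant shows that a single shuffled distribution is compatible with Euclidean mirrors of every shape. Among the Schatten-norm versions of the mirror dissimilarity, only the trace version is always identifiable.

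## 1 Introduction

A changepoint that is plain in a sequence of aligned networks can vanish from the usual summaries once the vertices are relabeled at each time. Chen et al. (2026) study this effect for networks driven by a latent position process (LPP), and for the Euclidean mirror of Athreya et al. (2025). In their London model, the change lies in the marginal laws of the latent positions, and the mirror withstands shuffling. In their Atlanta model, the marginals are constant, and the fully shuffled, Wasserstein and expected-degree mirrors all lose the change. These negative results concern particular statistics. They leave a more basic question open: *can two processes have different mirrors, yet generate exactly the same distribution of shuffled networks?*

A shuffled network hides both the labels of the latent positions and their coordinate frame. Each loss has been studied separately. With labels, spectral embedding recovers the process up to one orthogonal matrix per time (Rubin-Delanchy et al., 2022; see also Dalla Riva, 2026), and these matrices do not affect the mirror. With a frame but no labels, the data form a broken sample. One such sample may say little about dependence (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao et al., 2025), but repeated observation recovers joint densities (Bi et al., 2026) and transition matrices (Bernstein and Sheldon, 2016). For independent unaligned graphs, Dan (2026) likewise measures the cost of misalignment by the number of additional graphs needed. To our knowledge, identifiability of the dynamics has not been examined when labels and frames are lost together.

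We show that it is governed by the symmetries of the latent state space. If there are finitely many, the shuffled distributions determine the whole process up to rotation. On every state space with infinitely many, some processes are not determined.

We then introduce the *Paris* model, a Markov chain with constant marginals whose changepoint is erased exactly by shuffling. Graph matching, optimal transport and independent replication are all powerless there. With longer memory, the mirror can be given any prescribed shape without changing the shuffled distribution. In contrast, replacing the spectral norm in the mirror dissimilarity by the trace restores identifiability for every process, and no other Schatten norm does so. Proofs are in the Appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\mathcal O(d)$ for the orthogonal group. For a measure $\mu$, we put $\mu(f)=\int f\,d\mu$ and write $\mathbf W\mu$ for its image under $\mathbf W$. The Schatten $p$-norm $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values. Unmarked norms are Euclidean or spectral. A *sign* is a uniform random element of $\{\pm1\}$.

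## 2 Vertex misalignment: identifiability and symmetry

A *state space* is a compact set $S$ that spans $\mathbb R^d$ and satisfies $\langle x,y\rangle\in[0,1]$ for all $x,y\in S$. An LPP is a random sequence $X=(X_1,\dots,X_m)$ in which the support $S_t$ of each $X_t$ is a state space.

Given i.i.d. copies $X^1,\dots,X^n$, the time series of graphs (TSG) $\mathbf A_1,\dots,\mathbf A_m$ joins $i$ and $j$ at time $t$ with probability $\langle X_t^i,X_t^j\rangle$, independently over pairs and times. The *shuffled TSG* relabels each $\mathbf A_t$ by an independent uniform permutation. We denote its law by $\mathcal L_n(X)$.

Let $\mathbf X_t$ have rows $X_t^i$, and let $\hat{\mathbf X}_t$ be the adjacency spectral embedding of $\mathbf A_t$. By Rubin-Delanchy et al. (2022), as $n\to\infty$,

$$\min_{\mathbf W\in\mathcal O(d)}\max_{i\le n}\|\hat X_t^i-\mathbf WX_t^i\|\to0\quad\text{in probability}.\tag{1}$$

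### 2.1 Vertex shuffling, rotation, and equivalence

**Definition 1.** An LPP $Y$ is a *rotation* of $X$ if it has the law of $(\mathbf W_tX_t)_{t\in[m]}$ for some nonrandom $\mathbf W_t\in\mathcal O(d)$. The two are *shuffle-equivalent* if $\mathcal L_n(X)=\mathcal L_n(Y)$ for every $n$.

By (1) and the law of large numbers, the aligned laws agree for every $n$ exactly when $Y$ is a rotation of $X$. Our question is whether shuffle-equivalence is a coarser relation.

For continuous $z_1,\dots,z_m:\mathbb B\to\mathbb R$, define the random variable

$$Z_X(z)=\mathbb E\Big[\prod_{t=1}^m z_t(\mathbf U_tX_t)\,\Big|\,\mathbf U_1,\dots,\mathbf U_m\Big],\tag{2}$$

where the $\mathbf U_t$ are Haar distributed on $\mathcal O(d)$, independently of each other and of $X$. For a simple graph $F$, let $t_{\rm inj}(F,\mathbf A)$ be the fraction of injections $V(F)\to[n]$ that send edges to edges.

**Theorem 1.** *For LPPs $X$ and $Y$ in $\mathbb R^d$, the following are equivalent.*

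*i. $X$ and $Y$ are shuffle-equivalent.*

*ii. For all simple graphs $F_1,\dots,F_m$, the mean of $\prod_t t_{\rm inj}(F_t,\mathbf A_t)$ is the same under $X$ and $Y$ for all large $n$.*

*iii. $Z_X(z)$ and $Z_Y(z)$ have the same law for every $z$.*

*If these conditions fail, there are $c,K>0$ such that the total variation distance between $\mathcal L_n(X)$ and $\mathcal L_n(Y)$ is at least $cn^{-K}$ for all large $n$.*

Thus two fixed processes are either exactly indistinguishable after shuffling, or distinguishable by subgraph counts from polynomially many replicates.

### 2.2 State spaces and dissimilarities

**Definition 2.** The *symmetry group* of a state space is $\mathcal G(S)=\{\mathbf W\in\mathcal O(d):\mathbf WS=S\}$.

**Theorem 2.**

*i. If $\mathcal G(S_t)$ is finite for every $t$, then every LPP that is shuffle-equivalent to $X$ is a rotation of $X$.*

*ii. If $\mathcal G(S)$ is infinite and $m\ge3$, there are two shuffle-equivalent LPPs that are not rotations of each other. All their marginals equal one measure with support $S$.*

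Part (i) needs no Markov or smoothness assumption. It covers every finite state space. It also covers every LPP with $d\le2$, because an infinite closed subgroup of $\mathcal O(2)$ contains $-\mathbf I$, which would produce a negative inner product. In particular, the Atlanta changepoint does affect the shuffled law.

The mirror depends on less than the whole process, so it might be identifiable even when the process is not. We examine this for a family of dissimilarities.

**Definition 3.** For $1\le p\le\infty$, let

$$d_p^2(X_s,X_t)=\min_{\mathbf W\in\mathcal O(d)}\big\|\mathbb E[(X_s-\mathbf WX_t)(X_s-\mathbf WX_t)^\top]\big\|_{S_p}.$$

The *$d_p$ mirror* is the first coordinate of classical multidimensional scaling (CMDS) applied to these distances.

Here $d_\infty$ is the distance $d_{MV}$ of Athreya et al. (2025), and $d_1$ is the Frobenius Procrustes distance. Jasa et al. (2025) compare their sample versions on aligned networks.

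**Theorem 3.** *If $X$ and $Y$ are shuffle-equivalent, then $d_1(X_s,X_t)=d_1(Y_s,Y_t)$ for all $s,t$. Consequently they have the same $d_1$ mirror, and their $d_{MV}$ distances agree within a factor $\sqrt d$.*

## 3 A third city: the Paris model

Fix $d\ge3$, $L\ge3d$ and $\kappa\in(0,1/4]$. Both models below have latent positions

$$X_t=\frac{(x_t,\zeta_t)}{3\sqrt L},\qquad x_t=\sqrt{3L}+\sqrt{L+1}\,r_t,\qquad \zeta_t=(\sqrt2\cos\theta_t,\sqrt2\sin\theta_t,\gamma_t).\tag{3}$$

The $r_t$ are signs, and $\gamma_t$ consists of $d-3$ further signs. The angles $\theta_t$ will be built from noise variables $\xi_t$ with density $(1+2\kappa\cos\xi)/2\pi$ on the circle. All signs and noise variables are independent.

Since $\|\zeta_t\|^2=d-1$, $x_t>0$ and $L/3\le x_t^2\le8L+2$, all inner products lie in $[0,1]$. For $d=3$, the state space is a pair of circles with a common axis.

**Model 1 (Paris).** Let $t^*\in\{3,\dots,m\}$ and $\beta=\pi/4$. Using signs $r_0,\dots,r_m$, put

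$$\theta_t=\beta(r_t+\varepsilon_tr_{t-1})+\xi_t,\qquad \varepsilon_t=\begin{cases}+1,&t<t^*,\\-1,&t\ge t^*.\end{cases}$$

Like Atlanta, this is a Markov chain with constant marginals whose transition kernel changes at $t^*$.

For the next two theorems, fix $p\in(1,\infty]$. If $p<\infty$, take $L$ large enough that $(L+1)^{p-1}>7$. The constant $\kappa_0>0$ below depends only on $d,p,L$. Let $\hat d_p(s,t)$ be the distance $d_p$ computed from the joint empirical law of the rows of $\hat{\mathbf X}_s$ and $\hat{\mathbf X}_t$.

**Theorem 4.** *The Paris model has the following properties.*

*i. For every $n$ and $m$, the law $\mathcal L_n(X)$ is the same for all $t^*$. It also equals the law of the model with no changepoint, $\varepsilon_t\equiv1$.*

*ii. If $\kappa\le\kappa_0$, there are $\delta_+>\delta_-$, not depending on $m$ or $t^*$, such that $d_p(X_{t-1},X_t)$ equals $\delta_+$ for $t<t^*$ and $\delta_-$ for $t\ge t^*$.*

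*iii. If $\kappa\le\kappa_0$, $m$ is fixed and the networks are aligned, then the maximizer of $|\hat d_p(t-1,t)-\hat d_p(t-2,t-1)|$ over $3\le t\le m$ equals $t^*$ with probability tending to one as $n\to\infty$.*

The cumulative distance traveled by the process is therefore piecewise linear in time, with one change of slope. Yet every estimator computed from shuffled networks has the same distribution wherever that change occurs. The mechanism is that reversing $\varepsilon_t$ conjugates one factor in a product of which only the modulus is observable. The same device produces homometric sets in phase retrieval (Rosenblatt and Seymour, 1982).

The Paris model hides one binary choice per time. Its long-range version hides one per pair of times.

**Model 2 (Long-range Paris).** Let $\varepsilon\in\{\pm1\}^{m\times m}$ be symmetric with unit diagonal, and let $\beta=\arctan(m^{-1/2})$. Independently of all other variables, draw $J$ uniformly from $[m]$, and put

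$$\theta_J=\beta\sum_{s=1}^m\varepsilon_{Js}r_s+\xi_J.$$

The remaining angles are independent and uniform. Each vertex has its own copy of $J$.

The marginal law of $X_t$ depends on neither $t$ nor $\varepsilon$. Call a vector in $\mathbb R^m$ *standardized* after it has been centered and scaled to have mean square one.

**Theorem 5.** *The long-range Paris model with $\kappa\le\kappa_0$ has the following properties.*

*i. For every $n$ and $m$, the law $\mathcal L_n(X)$ does not depend on $\varepsilon$.*

*ii. There are $\delta_+>\delta_-$, not depending on $\varepsilon$, with $\delta_+^2-\delta_-^2\asymp\kappa m^{-2}$, such that for $s\ne t$ the distance $d_p(X_s,X_t)$ is $\delta_\pm$ when $\varepsilon_{st}=\pm1$.*

*iii. Let $\psi:[0,1]\to\mathbb R$ be continuous and nonconstant. For every large $m$ there is an $\varepsilon$ for which the standardized $d_p$ mirror, up to sign, is within $C_\psi\sqrt{\log m/m}$ of the standardized vector $(\psi(t/m))_{t\in[m]}$ in every coordinate.*

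One family of shuffled laws is thus compatible with $2^{\binom m2}$ distance matrices. The corresponding mirrors approximate a straight line, a line with a slope change at any chosen time, or any other continuous shape. Combining Theorems 2–4 answers the identifiability question for every $d$ and $p$.

**Corollary 1.** *The shuffled laws determine the $d_p$ distances of every LPP in $\mathbb R^d$ if and only if $d\le2$ or $p=1$.*

## 4 Conclusion and discussion

The distinction between marginal and joint information explains when particular statistics survive shuffling. Whether any statistic can survive depends on a different feature, the continuous symmetries of the state space. Chen et al. (2026) ask for principled ways to choose a dissimilarity, and Corollary 1 supplies one. When the alignment is wholly unknown and $d\ge3$, the trace version is the only member of the Schatten family that is always a function of the observable laws.

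These results have three limitations. First, the positive results give identifiability rather than localization rates, and the exponent in Theorem 1 depends on the two processes. Second, the mirror in Theorem 5 comes from a small perturbation of a constant distance matrix, so the distances are far from being realizable on a line. Third, exact invisibility concerns complete shuffling: if a known positive fraction of the vertices stays aligned, (1) restores identifiability. It remains open how many aligned vertices are needed in general.

## Appendix A. Proof of theoretical results

For closed subgroups $\mathcal H_1,\dots,\mathcal H_m$ of $\mathcal O(d)$, define $Z_X^{\mathcal H}(z)$ as in (2), but with $\mathbf U_t$ Haar distributed on $\mathcal H_t$. Write $X\equiv_{\mathcal H}Y$ if $Z_X^{\mathcal H}(z)$ and $Z_Y^{\mathcal H}(z)$ have the same law for all $z$.

This relation implies condition (iii) of Theorem 1. Indeed, a Haar matrix on $\mathcal O(d)$ has the law of $\mathbf U_t\mathbf V_t$, with independent Haar factors on $\mathcal O(d)$ and $\mathcal H_t$. We may condition on the $\mathbf U_t$ and use the test functions $z_t\circ\mathbf U_t$.

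### A.1 Proof of Theorem 1

For a bounded function $h$ on $\mathbb B^k$, let $\mathcal U_t(h)$ be the average of $h(X_t^{i_1},\dots,X_t^{i_k})$ over distinct indices. For a multigraph $F$ on $[k]$, with loops allowed, put $h_F=\prod_{uv\in E(F)}\langle x_u,x_v\rangle$. For multigraphs $F_t$ on $k_t$ vertices, define

$$D_n(F_1,\dots,F_m)=\mathbb E_X\prod_t\mathcal U_t(h_{F_t})-\mathbb E_Y\prod_t\mathcal U_t(h_{F_t}).$$

Write $(n)_k$ for the falling factorial. Grouping index tuples by their pattern of coincidences shows that

$$D_n\prod_t(n)_{k_t}\ \text{ agrees with a polynomial in }n\text{ for all }n\ge\max_tk_t.\tag{4}$$

For simple graphs, conditional independence shows that $D_n$ is the difference of the means in (ii). The statistic in (ii) is unchanged by shuffling and takes values in $[0,1]$. Hence $|D_n|$ is at most the total variation distance, and (i) implies (ii). If (ii) fails, the polynomial in (4) is nonzero for some simple graphs, which proves the last assertion with $K=\sum_tk_t$.

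*(ii) implies (iii).* We first show that $D_n=0$ for multigraphs. We replace edges by combinations of paths, as with the connectors of Lovász and Szegedy (2009), and arrange that the error is a highly degenerate U-statistic (Hoeffding, 1948).

Let $\chi(u)=\prod_\lambda(1-u^2/\lambda^2)$, where $\lambda$ ranges over the eigenvalues of all the positive definite matrices $\mathbb EX_tX_t^\top$ and $\mathbb EY_tY_t^\top$. Write $\chi(u)=1+\sum_{j=2}^{\ell}c_ju^j$, and define

$$\mathbf R(y_1,\dots,y_\ell)=\mathbf I+\sum_{j=2}^{\ell}c_j\,y_1y_1^\top\cdots y_jy_j^\top.$$

If the arguments are independent copies of $X_t$, then $\mathbb E\mathbf R=\chi(\mathbb EX_tX_t^\top)=0$. The same holds for $Y_t$.

Fix an integer $N$. For a multigraph $F$, put

$$\tilde h_F=\prod_{e=uv\in E(F)}x_u^\top(\mathbf I-\mathbf R_{e,1}\cdots\mathbf R_{e,N})x_v,$$

where each $\mathbf R_{e,j}$ is $\mathbf R$ evaluated at its own new arguments. Upon expansion, every edge or loop is subdivided by at least two new vertices. Thus $\tilde h_F$ is a linear combination of kernels of simple graphs. By (ii), $\mathbb E\prod_t\mathcal U_t(\tilde h_{F_t})$ is the same under $X$ and $Y$ for large $n$.

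Expand $\tilde h_F-h_F$ over the edges. Each term is linear in each of $\mathbf R_{e,1},\dots,\mathbf R_{e,N}$ for some $e$. Conditioning on fewer than $N$ arguments leaves one of these independent, centered matrices untouched, so the conditional mean of $\tilde h_F-h_F$ is zero. Only pairs of tuples sharing at least $N$ indices therefore contribute to the second moment of its U-statistic. Under either process,

$$\mathbb E\big[\mathcal U_t(\tilde h_F-h_F)^2\big]=O(n^{-N}).$$

All kernels are bounded, so $D_n=O(n^{-N/2})$. Since $N$ is arbitrary, (4) gives $D_n=0$ for every $n\ge\max_tk_t$.

Now fix $n$ and let $\Phi_t(x_1,\dots,x_n)=\int\prod_iz_t(\mathbf Ux_i)\,d\mathbf U$. Gram matrices separate the orbits of $\mathcal O(d)$ on $\mathbb B^n$. By the Stone–Weierstrass theorem, $\Phi_t$ is a uniform limit of polynomials in the inner products. We may symmetrize these polynomials, which makes them linear combinations of symmetrized kernels $h_F$ with vertex set $[n]$. It follows that

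$$\mathbb E\big[Z_X(z)^n\big]=\mathbb E\prod_t\Phi_t(X_t^1,\dots,X_t^n)=\mathbb E\big[Z_Y(z)^n\big].$$

Bounded random variables are determined by their moments, so (iii) holds.

*(iii) implies (i).* The functions $\prod_iz(x_i)$ span an algebra that contains the constants and separates multisets of $n$ points. Their span is therefore dense among symmetric continuous functions on $\mathbb B^n$. Equality of $n$th moments in (iii) shows that

$$\mathbb E\prod_t\Psi_t(\mathbf U_tX_t^1,\dots,\mathbf U_tX_t^n)$$

is unchanged when $Y$ replaces $X$, for all symmetric continuous $\Psi_t$. The conditional probability that the shuffled graph at time $t$ equals a given graph is a symmetric polynomial in the inner products. Taking this polynomial as $\Psi_t$ proves (i). ∎

### A.2 Proof of Theorem 2

*Part (i).* By the Cramér–Wold theorem, the law of a random finite measure $M$ on $\mathbb B$ is determined by the laws of $M(f)$ for continuous $f$.

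Apply Theorem 1(iii) with $z_s\equiv1$ for $s\ne t$. The Haar-rotated laws of $X_t$ and $Y_t$ are then equally distributed random measures, so these two laws lie on one orbit. After rotating each $Y_t$, we may assume that $X_t$ and $Y_t$ have the same law $\mu_t$.

We claim that if $X\equiv_{\mathcal H}Y$ with $\mathcal H_t=\mathcal O(d)$, then the relation persists when $\mathcal H_t$ is replaced by $\mathcal G_t=\mathcal G(S_t)$. First take $z_s>0$ for $s\neq t$, and define a random measure by

$$M_X(f)=\mathbb E\Big[f(X_t)\prod_{s\ne t}z_s(\mathbf U_sX_s)\,\Big|\,(\mathbf U_s)_{s\ne t}\Big].$$

Define $M_Y$ in the same way. By hypothesis, $\mathbf U_tM_X$ and $\mathbf U_tM_Y$ have the same law. For some constants $0<c\le C$, both $M_X$ and $M_Y$ belong to the weakly compact set

$$\mathcal K=\{M:c\mu_t\le M\le C\mu_t\}.$$

Every member of $\mathcal K$ has support $S_t$. Hence $\mathbf UM=\mathbf U'M'$ with $M,M'\in\mathcal K$ forces $M'=\mathbf VM$ for some $\mathbf V\in\mathcal G_t$. For any $k\ge1$, the continuous function

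$$\Phi(M)=\int_{\mathcal G_t}\big[(\mathbf VM)(z_t)\big]^k\,d\mathbf V$$

then takes the same value at $M$ and $M'$. Thus $\tilde\Phi(\mathbf UM)=\Phi(M)$ is well defined on $\mathcal O(d)\mathcal K$. It is continuous because $(\mathbf U,M)\mapsto\mathbf UM$ is a quotient map of compact Hausdorff spaces.

It follows that $\mathbb E\Phi(M_X)=\mathbb E\Phi(M_Y)$. These are the $k$th moments of $Z_X^{\mathcal H}(z)$ and $Z_Y^{\mathcal H}(z)$ after the replacement. To remove the positivity assumption, substitute $z_s+a$ for each $z_s$ with $s\ne t$. Both moments are polynomials in $a$ that agree for large $a$, so they agree at $a=0$. This proves the claim.

Applying the claim at each time gives $X\equiv_{\mathcal G}Y$, where $\mathcal G=\prod_t\mathcal G_t$ is finite. For $\mathbf V\in\mathcal G$, consider the multilinear form

$$\Lambda_{\mathbf V}(z)=\mathbb E\prod_tz_t(Y_t)-\mathbb E\prod_tz_t(\mathbf V_tX_t).$$

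Its first term is an atom of $Z_Y^{\mathcal G}(z)$, and hence of $Z_X^{\mathcal G}(z)$. Therefore $\prod_{\mathbf V}\Lambda_{\mathbf V}(z)=0$ for every $z$.

Suppose that no factor vanishes identically. Choose a point where each is nonzero, and restrict to the linear span of these finitely many points. A product of nonzero real polynomials would then vanish identically, which is impossible. So some $\Lambda_{\mathbf V}$ is zero, and $Y$ has the law of $(\mathbf V_tX_t)_t$.

*Part (ii).* An infinite compact Lie group contains a circle subgroup, say $\{\mathbf R_h:h\in\mathbb R/2\pi\mathbb Z\}\subseteq\mathcal G(S)$. This subgroup rotates some plane nontrivially. Projection onto that plane gives a real-linear map $f:\mathbb R^d\to\mathbb C$ with $|f|\le1$ on $S$ and $f(\mathbf R_hx)=e^{ikh}f(x)$, for an integer $k\ne0$.

Average any probability measure with support $S$ over the circle, and call the result $\mu$. Invariance gives $\mu(f)=\mu(f^2)=0$, while $\mu(|f|^2)>0$ because $S$ spans. Writing $f_t=f(x_t)$, consider the following densities with respect to $\mu^{\otimes m}$:

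$$1+\operatorname{Re}(f_1\bar f_2)\operatorname{Re}(f_3)\qquad\text{and}\qquad1+\operatorname{Re}(f_1)\operatorname{Re}(f_2\bar f_3).$$

All their marginals equal $\mu$. With every $\mathcal H_t$ equal to the circle, both variables $Z^{\mathcal H}(z)$ have the law of

$$\Big(\prod_{t\le3}\mu(z_t)+\cos\phi\,\cos\phi'\prod_{t\le3}|\mu(z_tf)|\Big)\prod_{t>3}\mu(z_t),$$

where $\phi,\phi'$ are independent uniform angles. The two processes are therefore shuffle-equivalent.

A rotation carrying the first to the second would preserve $\mu$ in each coordinate. It would make $\operatorname{Re}(f_1)\operatorname{Re}(f_2\bar f_3)$ a product of a function of $(x_1,x_2)$ and a function of $x_3$. But this kernel has rank two, since $\operatorname{Re}f$ and $\operatorname{Im}f$ are nonzero and orthogonal in $L^2(\mu)$. ∎

### A.3 Proof of Theorem 3

For $s\ne t$, put $\mathbf C=\mathbb EX_sX_t^\top$. Maximizing $\operatorname{tr}(\mathbf C\mathbf W^\top)$ over $\mathbf W$ gives

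$$d_1^2(X_s,X_t)=\mathbb E\|X_s\|^2+\mathbb E\|X_t\|^2-2\|\mathbf C\|_{S_1}.$$

The first two terms are values of (2), obtained with one test function equal to $\|\cdot\|^2$ and the others equal to one.

For the third term, take $z_s=\langle u,\cdot\rangle$, $z_t=\langle v,\cdot\rangle$, and all other test functions equal to one. Then $Z_X(z)=u^\top\mathbf U_s\mathbf C\mathbf U_t^\top v$. Averaging its characteristic function over independent standard Gaussian vectors $u,v$ gives

$$\mathbb Ee^{i\tau u^\top\mathbf Cv}=\det(\mathbf I+\tau^2\mathbf C^\top\mathbf C)^{-1/2}.$$

By Theorem 1, this function of $\tau$ is the same for $X$ and $Y$, and it determines the singular values of $\mathbf C$. Finally, $d_1/\sqrt d\le d_\infty\le d_1$. ∎

### A.4 Proof of Theorem 4

We begin with an expansion of $d_p$ that serves both models.

**Lemma 1.** *Fix $d,p,L$ as in Section 3. Let $V=(x,\zeta)$ and $V'=(x',\zeta')$ be random vectors in $\mathbb R\times\mathbb R^{d-1}$ with*

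$$\mathbb Ex^2=\mathbb Ex'^2=4L+1,\qquad\mathbb Exx'=3L,\qquad\mathbb E\zeta\zeta^\top=\mathbb E\zeta'\zeta'^\top=\mathbf I.$$

*Suppose that $\mathbb Ex\zeta$, $\mathbb Ex'\zeta$, $\mathbb Ex\zeta'$ and $\mathbb Ex'\zeta'$ have norm at most $\eta$, and that $\|\mathbb E\zeta\zeta'^\top\|\le\eta^2$. Put $g=\mathbb E[(x'-\frac34x)\zeta]$ and $g'=\mathbb E[(x-\frac34x')\zeta']$. Then, as $\eta\to0$,*

$$d_p^2(V,V')=c_0-c_1\Gamma+O(\eta^2),\qquad\Gamma=\begin{cases}(\|g\|+\|g'\|)/2,&p<\infty,\\ \min(\|g\|,\|g'\|),&p=\infty.\end{cases}$$

*The constants $c_0,c_1>0$ and the implied constant depend only on $d,p,L$.*

*Proof.* Write the first column of $\mathbf W\in\mathcal O(d)$ as $v=(w,\sigma\omega)$ and its first row as $(w,\sigma\omega')$. Here $\sigma=\sqrt{1-w^2}$, and $\omega,\omega'$ are unit vectors. Every triple $(w,\omega,\omega')$ occurs. With $y=\langle\omega,\zeta\rangle$, $y'=\langle\omega',\zeta'\rangle$ and $e_1$ the first basis vector,

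$$\langle e_1,V-\mathbf WV'\rangle=x-wx'-\sigma y',\qquad\langle v,V-\mathbf WV'\rangle=wx+\sigma y-x'.\tag{5}$$

The second moment matrix of $V-\mathbf WV'$ is $\mathbf M=\mathbf M_0+\boldsymbol\Delta$, where $\|\boldsymbol\Delta\|=O(\eta)$ and

$$\mathbf M_0=2\mathbf I+\tfrac L2(e_1+v)(e_1+v)^\top+\tfrac{7L}2(e_1-v)(e_1-v)^\top.$$

The eigenvalues of $\mathbf M_0$ along $e_1\pm v$ are $\lambda_+=2+L(1+w)$ and $\lambda_-=2+7L(1-w)$. The remaining eigenvalues equal $2$.

*The case $p<\infty$.* Let $f_\pm$ be the unit vectors along $e_1\pm v$. Adding and subtracting the identities in (5) gives

$$f_+^\top\boldsymbol\Delta f_+=\sigma\,\mathbb E[(x-x')(y-y')]+O(\eta^2),$$

$$f_-^\top\boldsymbol\Delta f_-=-\sigma\,\mathbb E[(x+x')(y+y')]+O(\eta^2).$$

For a unit vector $f$ orthogonal to $e_1$ and $v$, only $\zeta$ and $\zeta'$ contribute, so $f^\top\boldsymbol\Delta f=O(\eta^2)$. Since $\mathbf M_0\succeq2\mathbf I$, Taylor expansion yields

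$$\operatorname{tr}\mathbf M^p=\varphi(w)+p\sigma\Big(\lambda_+^{p-1}\mathbb E[(x-x')(y-y')]-\lambda_-^{p-1}\mathbb E[(x+x')(y+y')]\Big)+O(\eta^2),$$

where $\varphi(w)=\lambda_+^p+\lambda_-^p+(d-2)2^p$. The error is uniform in $\mathbf W$, and the formula extends to $w=\pm1$ by continuity.

The function $\varphi$ is strongly convex on $[-1,1]$. We have $\varphi'(3/4)<0$, and $\varphi'(1)>0$ because $(L+1)^{p-1}>7$. Its minimizer $w_p$ is therefore interior and satisfies $\lambda_+^{p-1}=7\lambda_-^{p-1}$. Hence the middle term above equals

$$-c\big(\langle\omega,g\rangle+\langle\omega',g'\rangle\big)+O(\eta|w-w_p|),$$

where $c=8p\sigma\lambda_-^{p-1}>0$ is evaluated at $w_p$. Minimizing over $\omega,\omega'$ and $w$, and using strong convexity, gives

$$\min_{\mathbf W}\operatorname{tr}\mathbf M^p=\varphi(w_p)-c(\|g\|+\|g'\|)+O(\eta^2).$$

Taking $p$th roots proves this case.

*The case $p=\infty$.* Put $c_0=2+7L/4$ and $c_1=\sqrt7/2$. By (5),

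$$\begin{aligned}e_1^\top\mathbf Me_1&=c_0+4L(w-\tfrac34)^2-c_1\langle\omega',g'\rangle+O(\eta|w-\tfrac34|),\\ v^\top\mathbf Mv&=c_0+4L(w-\tfrac34)^2-c_1\langle\omega,g\rangle+O(\eta|w-\tfrac34|).\end{aligned}\tag{6}$$

Thus $\|\mathbf M\|\ge c_0-c_1\Gamma-O(\eta^2)$ for every $\mathbf W$.

For the upper bound, assume by symmetry that $\|g'\|\le\|g\|$. Rotate $\zeta$ and $\zeta'$ so that $g$ and $g'$ point along the first coordinate axis, and take

$$\mathbf W=\begin{pmatrix}w&\sigma\\ \sigma&-w\end{pmatrix}\oplus\mathbf I_{d-2}.$$

The entry $M_{12}=4L\sigma(w-\frac34)+O(\eta)$ is continuous in $w$, so it vanishes at some $w=\frac34+O(\eta)$. At this value, (6) gives

$$M_{11}=c_0-c_1\Gamma+O(\eta^2),\qquad w^2M_{11}+\sigma^2M_{22}=v^\top\mathbf Mv\le M_{11}+O(\eta^2).$$

The leading $2\times2$ block therefore has norm at most $M_{11}+O(\eta^2)$. The other diagonal block is $2\mathbf I+O(\eta)$, and the off-diagonal block is $O(\eta)$. Since $c_0>2$, it follows that $\|\mathbf M\|\le M_{11}+O(\eta^2)$. ∎

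We now prove the theorem.

*Part (i).* Let each $\mathcal H_t$ be the group of rotations $\theta\mapsto\theta+h$, and let $h_1,\dots,h_m$ be independent uniform angles. Average each test function over $\gamma_t$, and regard it as a function $z_t(r,\theta)$. The density of $\xi_t$ has only a constant term and a first harmonic, so

$$\mathbb E\,z_t(r,\phi+\xi_t)=a_t(r)+\operatorname{Re}\big(e^{i\phi}b_t(r)\big),\tag{7}$$

where $a_t(r)=\frac1{2\pi}\int z_t(r,\theta)\,d\theta$ is real and $b_t(r)=\frac\kappa\pi\int z_t(r,\theta)e^{-i\theta}d\theta$. Consequently,

$$Z_X^{\mathcal H}(z)=\mathbb E_r\prod_t\Big[a_t(r_t)+\operatorname{Re}\big(e^{i(h_t+\beta r_t+\beta\varepsilon_tr_{t-1})}b_t(r_t)\big)\Big].$$

Fix $k$ and condition on all $h_t$ with $t\ne k$. The product of the factors with $t<k$ is a real function $P$ of $r_0,\dots,r_{k-1}$. The product of those with $t>k$ is a real function $Q$ of $r_k,\dots,r_m$. By independence,

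$$Z_X^{\mathcal H}(z)=\mathbb E_r[P]\,\mathbb E_r[a_k(r_k)Q]+\operatorname{Re}\Big(e^{ih_k}\,\mathbb E_r\big[Pe^{i\beta\varepsilon_kr_{k-1}}\big]\,\mathbb E_r\big[e^{i\beta r_k}b_k(r_k)Q\big]\Big).$$

Reversing $\varepsilon_k$ conjugates $\mathbb E_r[Pe^{i\beta\varepsilon_kr_{k-1}}]$ and changes nothing else. The coefficient of $e^{ih_k}$ keeps its modulus. Since $h_k$ is uniform, the law of $Z_X^{\mathcal H}(z)$ is unchanged. Reversing one entry at a time and applying Theorem 1, we find that all sequences $(\varepsilon_t)$ give shuffle-equivalent processes.

*Part (ii).* The law of $(X_{t-1},X_t)$ depends only on $\varepsilon_t$, because $\varepsilon_{t-1}r_{t-2}$ is a sign independent of the other variables involved. This defines $\delta_+$ and $\delta_-$.

We have $\mathbb Ee^{i\xi_t}=\kappa$ and $\mathbb Ee^{2i\xi_t}=0$, and the latter gives $\mathbb E\zeta_t\zeta_t^\top=\mathbf I$. The coordinates $\gamma_t$ contribute nothing to the mixed moments. Identify the first two coordinates of $\zeta_t$ with a complex number, and put $\nu=\sqrt2\kappa\cos^2\beta=\kappa/\sqrt2$. If $j\in\{1,0,-1\}$ is the coefficient of $\beta r_s$ in $\theta_t$, then

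$$\mathbb E\zeta_t=\nu,\qquad\mathbb E[r_s\zeta_t]=i\,j\,\nu\tan\beta.\tag{8}$$

For $s\ne t$, equations (3) and (8) give

$$\big\|\mathbb E[(x_s-\tfrac34x_t)\zeta_t]\big\|=\nu q(j),\qquad q(j)=\tfrac14\sqrt{3L+(L+1)(4j-3)^2\tan^2\beta}.\tag{9}$$

Note that $q(1)<q(0)<q(-1)$. Conditioning on the signs $r_s$ shows that $\|\mathbb E\zeta_{t-1}\zeta_t^\top\|\le2\kappa^2=4\nu^2$. Lemma 1 therefore applies to $3\sqrt L\,X_{t-1}$ and $3\sqrt L\,X_t$, with

$$\eta=\nu\sqrt{4L+1},\qquad\|g\|=\nu q(0),\qquad\|g'\|=\nu q(\varepsilon_t).$$

When $\varepsilon_t$ changes from $1$ to $-1$, both the mean and the minimum of these norms increase by a positive multiple of $\kappa$. The error in the lemma is $O(\kappa^2)$, so $\delta_+>\delta_-$ for small $\kappa$.

*Part (iii).* The distance $d_p$ is a continuous function of the joint second moments, and it is unchanged by rotating either argument. By (1) and the law of large numbers, $\hat d_p(s,t)\to d_p(X_s,X_t)$ in probability. The assertion follows from (ii). ∎

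### A.5 Proof of Theorem 5

*Part (i).* Use the same groups $\mathcal H_t$. Conditioning on $J$ and applying (7), with $r$ a sign, gives

$$Z_X^{\mathcal H}(z)=\prod_s\mathbb Ea_s(r)+\frac1m\sum_t\operatorname{Re}\Big(e^{ih_t}\,\mathbb E[e^{i\beta r}b_t(r)]\prod_{s\ne t}\mathbb E[e^{i\beta\varepsilon_{ts}r}a_s(r)]\Big).$$

Each $a_s$ is real, so the modulus of the coefficient of $e^{ih_t}$ does not depend on $\varepsilon$. The $h_t$ are independent and uniform, so neither does the law of the sum. Theorem 1 completes the proof.

*Part (ii).* For $s\ne t$, the law of $(X_s,X_t)$ depends only on $\varepsilon_{st}$. Given $J$, at least one of the two angles is uniform and independent of everything else, so $\mathbb E\zeta_s\zeta_t^\top=0$. Equations (8) and (9) hold with $j=\varepsilon_{st}$ and

$$\nu=\frac{\sqrt2\,\kappa}{m}\Big(1+\frac1m\Big)^{-m/2}\asymp\frac\kappa m.$$

Lemma 1 applies with $\|g\|=\|g'\|=\nu q(\varepsilon_{st})$ and yields

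$$9L(\delta_+^2-\delta_-^2)=c_1\nu\big(q(-1)-q(1)\big)+O(\nu^2).$$

Since $\tan^2\beta=1/m$, we have $q(-1)-q(1)\asymp1/m$. The main term is of order $\kappa m^{-2}$, and the error is $O(\kappa^2m^{-2})$. This proves the claim for small $\kappa$, uniformly in $m$.

*Part (iii).* Rescale $\psi$ to have oscillation at most one. Let $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^\top/m$, $y=\mathbf H(\psi(t/m))_t$ and $u=y/\|y\|$. Then $\|y\|^2\asymp m$ and $\|u\|_\infty=O(m^{-1/2})$.

Let $\mathbf B$ be symmetric with zero diagonal and independent entries $B_{st}\sim\text{Bernoulli}((y_s-y_t)^2)$ for $s<t$. Then

$$-\tfrac12\mathbf H\mathbf B\mathbf H=yy^\top+\mathbf N,\qquad\mathbf N=-\tfrac12\mathbf H(\mathbf B-\mathbb E\mathbf B)\mathbf H.$$

The entries of $\mathbf N$ are bounded by $2$. The matrix Bernstein inequality (Tropp, 2012) gives $\|\mathbf B-\mathbb E\mathbf B\|=O(\sqrt{m\log m})$ with probability tending to one. Hoeffding's inequality and a union bound likewise give $\|(\mathbf B-\mathbb E\mathbf B)u\|_\infty=O(\sqrt{\log m})$. Fix a realization satisfying both bounds. Since $\mathbf Hu=u$, the same bounds hold for $\|\mathbf N\|$ and $\|\mathbf Nu\|_\infty$.

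Let $(\lambda,\hat u)$ be the leading eigenpair of $yy^\top+\mathbf N$, and put $\rho=\sqrt{\log m/m}$. By Weyl's inequality, $\lambda$ is simple and equals $\|y\|^2(1+O(\rho))$. The eigenvalue equation reads

$$\lambda\hat u=\|y\|^2\langle u,\hat u\rangle u+\mathbf Nu+\mathbf N(\hat u-u).$$

Projecting it onto $u^\perp$ gives $\|\hat u-u\|=O(\rho)$, after a choice of sign. The rows of $\mathbf N$ have norm $O(\sqrt m)$, so the last two terms have entries of size $O(\sqrt{\log m})$. Hence $\sqrt m\,\|\hat u-u\|_\infty=O(\rho)$.

Finally, set $\varepsilon_{st}=2B_{st}-1$ for $s\ne t$. By (ii), the doubly centered matrix used in CMDS is

$$\tfrac12\delta_-^2\mathbf H+(\delta_+^2-\delta_-^2)(yy^\top+\mathbf N).$$

As in Theorem 5(iii) of Chen et al. (2026), the multiple of $\mathbf H$ only shifts the eigenvalues on $\mathbf 1^\perp$. The leading eigenvector is therefore $\hat u$, and the standardized mirror is $\pm\sqrt m\,\hat u$. The standardized target is $\sqrt m\,u$, which completes the proof. ∎

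## References

Athreya, A., Lubberts, Z., Park, Y. and Priebe, C. (2025). Euclidean mirrors and dynamics in network time series. *J. Amer. Statist. Assoc.* 120.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Bernstein, G. and Sheldon, D. (2016). Consistently estimating Markov chains with noisy aggregate data. arXiv:1604.04182.

Bi, H., Schmitzer, B. and Stier, T. D. (2026). Density estimation from batched broken random samples. arXiv:2602.09833.

Chen, T., Sharifi Kiasari, M., Athreya, A., Yu, S., Park, Y., Priebe, C., Lyzinski, V. and Lubberts, Z. (2026). Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072.

Dalla Riva, G. V. (2026). Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

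DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.* 8.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Jasa, H., Bergmann, R., Kümmerle, C., Athreya, A. and Lubberts, Z. (2025). Procrustes problems on random matrices. arXiv:2510.05182.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Lovász, L. and Szegedy, B. (2009). Contractors and connectors of graph algebras. *J. Graph Theory* 60.

Rosenblatt, J. and Seymour, P. D. (1982). The structure of homometric sets. *SIAM J. Algebraic Discrete Methods* 3.

Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B* 84.

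Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
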